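# Integer knapsack problems with nearly convex profit functions of the same value range

Claude

*Autonomous unpublished manuscript*

**Abstract** Integer knapsack problems whose non-decreasing profit functions share a value range are known to be solvable in linear time if the functions are convex. This result is extended to non-convex functions by a randomized algorithm whose error depends on local drops of the marginal profits and vanishes in the convex case. If the normalized second derivatives are at least $-2K$, then relative error $\varepsilon$ in profit is attained in $\tilde O\big(n+n\sqrt{K/\varepsilon}+(K/\varepsilon)^{1+\gamma}\big)$ time for any fixed $\gamma>0$. This bound assumes that every upper bound of a variable is at least $\sqrt{K/\varepsilon}$ and that the budget covers the smallest one. The term $n\sqrt{K/\varepsilon}$ is proved to be necessary for small $\varepsilon$, while arbitrary non-decreasing functions require $\Omega(n/\varepsilon)$ time.

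**Keywords** Knapsack problem · Weak convexity · Approximation scheme · Randomized rounding · Lower bound

**Mathematics Subject Classification** 90C27 · 90C26 · 68W25

## 1 Introduction

The success of a project is often an S-shaped function of the resource that it receives. Dividing a budget among such projects is a knapsack problem which is neither convex nor concave.

Let positive integers $d_1,\dots,d_n$ and $B<\sum_jd_j$, a number $0<C\le n$, and non-decreasing functions $f_j$ on $\{0,\dots,d_j\}$ with $f_j(0)=0$ and $f_j(d_j)=1$ be given. Gurevsky et al. (2023) study the following problems.

**Problem K1:** maximize $\sum_jf_j(x_j)$, subject to $\sum_jx_j\le B$ and $x_j\in\{0,\dots,d_j\}$.

**Problem K2:** minimize $\sum_jx_j$, subject to $\sum_jf_j(x_j)\ge C$ and $x_j\in\{0,\dots,d_j\}$.

They solve both problems in $O(n)$ time if all the functions are convex. For arbitrary functions, their fully polynomial-time approximation scheme (FPTAS) for K1 takes $O(n^3\log n+n^3/\varepsilon^2)$ time, however slight the violation of convexity. We show that their result for convex functions degrades gradually.

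Denote the optimal values of K1 and K2 by $F^*$ and $G^*$, and the extreme values of $d_j$ by $d_{\min}$ and $d_{\max}$. Let $s$ be the largest number of values $d_j$ whose sum is at most $B$, so that $s\le F^*$. Put $\Delta_j(a)=f_j(a+1)-f_j(a)$. For an integer $M\ge1$, define the *modulus of non-convexity*

$$\omega(M)=\max\big\{d_j(\Delta_j(a)-\Delta_j(b)) \;\big|\; 1\le j\le n,\ 0\le a\le b<d_j,\ b-a\le\lceil d_j/M\rceil\big\}.$$

It is zero exactly when all the functions are convex. A function evaluation or an arithmetic operation takes unit time. A constant $0<\gamma<1$ is fixed, and $\tilde O$ hides a power of $\log(2nMd_{\max})$ whose exponent depends on $\gamma$.

The main result, Theorem 6, holds for all instances and all $M$. In $\tilde O(nM+M^{2+\gamma})$ time, a feasible solution of K1 is found whose profit, with probability at least $2/3$, is at least

$$F^*-\omega(M)\,\frac{s+1}{M}.$$

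The algorithm does not need to know $\omega(M)$. For convex functions and $M=1$, it finds an optimal solution in $\tilde O(n)$ time.

Call $f_j$ *$K$-weakly convex* if $f_j(x)+K(x/d_j)^2$ is convex. This holds if $f_j(x)=\varphi_j(x/d_j)$ and $\varphi_j''\ge-2K$, with any number of inflection points. If $B\ge d_{\min}\ge\sqrt{K/\varepsilon}$, then relative error $\varepsilon$ is attained for such functions in $\tilde O\big(n+n\sqrt{K/\varepsilon}+(K/\varepsilon)^{1+\gamma}\big)$ time.

The common value range is essential for Theorem 6. Without it, convex functions already express the NP-hard 0–1 knapsack problem.

The closest earlier results are as follows. The merging method of Chan (2018) approximates K1 in $\tilde O(n/\varepsilon^2)$ time, and Bringmann et al. (2026) apply it to a minimization variant. For the 0–1 knapsack problem, Mao (2024) obtained time $\tilde O(n+1/\varepsilon^2)$. Chen et al. (2026) improved it to $\tilde O(n+1/\varepsilon^\rho)$, where $\rho$ is the exponent of $(\min,+)$-convolution. Alman and Vassilevska Williams (2026) proved that $\rho<2$, and Zhou (2026) quotes the value $1.834$ due to Liu. We prove that any scheme for arbitrary non-decreasing functions needs $\Omega(n/\varepsilon)$ time, so no improvement of the general schemes can yield our bound. Nothing new is claimed for concave functions, for which K1 is polynomially solvable (Frederickson and Johnson 1982).

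Several tools are borrowed. Grids of spacing about $\sqrt\varepsilon$ are used for non-convex quadratic programs by Vavasis (1992). Bounding the error of convexification by a single summand is the Shapley–Folkman argument, see Aubin and Ekeland (1976). Mao (2024) merges profit functions through blocks of convex hulls. We also use pairwise random rounding (Srinivasan 2001), two-level random splitting (Bringmann 2017) and concentration under random halving (Deng et al. 2023).

Section 2 describes near-optimal solutions. Section 3 constructs approximate profit tables. Section 4 contains the algorithms and the lower bound, and Sect. 5 summarizes the results.

## 2 Structure of near-optimal solutions

Fix $M$ and write $\omega=\omega(M)$. Let $\delta$ be a power of two with $c/(2M)<\delta\le c/M$, where $c\le1/4$ is a small constant chosen in Sect. 4.1. Put $\Lambda=\lceil c'\log_2(2nMd_{\max})\rceil$, where the constant $c'$ is sufficiently large in terms of $c$ and $\gamma$. All intervals below are real intervals.

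Extend each $f_j$ to $[0,d_j]$ by linear interpolation. A real vector with sum $B$ can be made integer without loss: round it down and give the freed units to the fractional variables with the largest slopes.

Add a slack variable whose upper bound is twice the sum of the others and whose profit is zero at all integers below this bound. This changes none of $F^*$, $s$ and $\omega$. Let $n$ include the slack variable, and sort so that $d_1\le\dots\le d_n$. Put $D_k=d_1+\dots+d_k$, so that $D_s\le B<D_{s+1}$.

From now on, a *feasible* vector is a real vector with $0\le x_j\le d_j$ and $\sum_jx_j=B$. Its profit is at most $F^*$. The greedy solution of the continuous knapsack problem shows that

$$\sum_jx_j/d_j<s+1. \tag{1}$$

**Theorem 1** *Let $Z$ be a random variable with $\mathbb EZ=0$, $|Z|\le d_j/(2M)$ and $x+Z\in[0,d_j]$. Then $\mathbb Ef_j(x+Z)\ge f_j(x)-\omega\,\mathbb E|Z|/d_j$.*

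*Proof* If $x\in\{0,d_j\}$, then $Z=0$. Otherwise, let $\sigma$ be the least slope of $f_j$ within distance $d_j/(2M)$ to the right of $x$. The slopes within this distance to the left are at most $\sigma+\omega/d_j$. Hence, $f_j(x+Z)\ge f_j(x)+\sigma Z-\omega|Z|/d_j$. □

A *threshold* $k$ divides the indices into the *lower side* $j\le k$ and the *upper side* $j>k$. Define *deviations* $a_j$ and their profits $g_j$ as follows.

- On the lower side, $a_j=d_j-x_j$ and $g_j(a_j)=f_j(x_j)-1$.
- On the upper side, $a_j=x_j$ and $g_j(a_j)=f_j(x_j)$.

Let $\bar d_j$ be $d_j$ rounded down to a power of two. For a vector $a$ on any index set, put

$$a(S)=\sum_{j\in S}a_j,\qquad w(a)=\sum_{j>k}a_j-\sum_{j\le k}a_j,\qquad g(a)=\sum_jg_j(a_j),\qquad \|a\|=\sum_j\frac{a_j}{\bar d_j}.$$

We call $w(a)$ the *position* of $a$. A vector on all indices is feasible if $w(a)=B-D_k$, and its profit is $k+g(a)$. By (1),

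$$\|a\|=O(s+1)\quad\text{if $a$ is feasible and } k\le s+3. \tag{2}$$

Call an index *safe* if $a_j\le(1-\delta/4)d_j$. A safe deviation can be scaled slightly in either direction, so it can absorb rounding errors made elsewhere.

**Theorem 2** *There exist a feasible vector with profit at least $F^*-O(\omega\delta(s+1))$ and a threshold $k$, $s-2\le k\le s+3$, such that every non-zero deviation is at least $2^{-\Lambda}$ and one of the following holds.*

*(i) Some side, after deletion of at most one index, is a set $S$ of safe indices with $a(S)\ge\frac14\sum_ja_j>0$ and $a_j\le a(S)/2$ for $j\in S$.*

*(ii) For some index $u$, all other indices are safe, and their total deviation $A'$ satisfies $d_u\ge A'/4$ and $\min\{x_u,d_u-x_u\}\ge\delta A'/16$.*

*Proof* Start with an optimal integer vector. Call the intervals $((1-\delta)d_j,d_j)$ for $j<n$ and $(0,\delta d_j)$ for $j\le\min\{s+3,n-1\}$ *zones*. By (1), $O(s+1)$ variables lie in zones.

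While two variables lie in zones, add $Z$ to one and subtract it from the other. Here $Z$ has mean zero and takes the two extreme values which keep both variables in the closures of their zones. Apply Theorem 1 to the total change of each variable. Some outcome loses $O(\omega\delta(s+1))$, and we fix it. At most one variable $z$ remains in a zone, and all coordinates are multiples of $\delta$.

Next, *clean* the vector. While $x_i=0$ and $x_j\ge d_i$ for some $i<j$, transfer $d_i$ units from $x_j$ to $x_i$, and pass the rest of $x_j$ to the slack variable. The profit does not decrease, because the value ranges coincide. The vector increases lexicographically within a finite set, so the process stops. No variable enters a zone.

Let $p$ be the largest index with $x_p=d_p$, or $0$ if there is none. Let $q$ be the smallest index with $x_q=0$, or $n$ if there is none. Then $p<q$, and $x_j<d_q$ for $j>q$. Denote the total deviations of the upper and lower sides by $P$ and $N$. Consider three cases.

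1) $p\ge s+4$. Take $k=s+3$. The lower indices other than $z$ are safe. We have $N-P=D_k-B>d_{k-1}+d_k$ and $P\ge d_p\ge d_k$. Thus $N>2d_k+d_{k-1}$, and $2a_i+a_j\le N$ for all distinct lower indices $i,j$. Hence, (i) holds for the lower side without $z$.

2) $q\le s-2$. Take $k=s-2$. The upper indices other than $z$ are safe. We have $P-N=B-D_k\ge2d_q$ and $N\ge d_q$. Thus $P\ge3d_q$, while every upper deviation is less than $d_q$. Hence, (i) holds for the upper side without $z$.

3) Otherwise, take $k=\max\{p,s-2\}$. Then $p\le k<q$, and $a_j\le(1-\delta)d_j$ for all $j\ne z$.

If $z$ exists, put $A_0=\sum_{j\ne z}a_j$ and $t=\frac\delta4\min\{A_0,d_z\}$. If $d_z-a_z<t$, round $a_z$ at random to $d_z-t$ or $d_z$, preserving its mean. Restore feasibility by changing the other $x_j$ in proportion to $a_j$. Their deviations change by factors between $1-\delta/4$ and $1+\delta/4$, so they avoid the zones defined with $\delta/2$ in place of $\delta$. By Theorem 1 and (2), some outcome loses $O(\omega\delta(s+1))$, and we fix it.

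If now $a_z=d_z$, clean again and repeat the case analysis once, with $\delta/2$ and no exceptional variable. It remains to treat case 3) when $z$ is absent or $d_z-a_z\ge t$.

If $z$ is not safe, then $A_0<d_z$ and $d_z-a_z\ge\delta A_0/4$. Since $A'\le2A_0$, condition (ii) holds with $u=z$. If all indices are safe and some $a_u\ge\frac14\sum_ja_j$, then (ii) holds for this $u$. Otherwise, (i) holds for the side with the larger total.

Finally, the coordinates have a common denominator of at most $4D_n/\delta^3\le2^\Lambda$. □

## 3 Profit tables

Fix $k$ and a power of two $A\in[2^{-\Lambda},2^\Lambda]$, which will estimate the total deviation. Put

$$\eta=\delta/\Lambda^4,\qquad r=\eta A,\qquad \bar r=\Lambda^6r,\qquad r_0=\min\{r,\eta/4\}.$$

The intervals $[ir,(i+1)r]$ with integer $i$ are called *cells*. Let $\Gamma$ consist of the multiples of $r$ and the points $\pm r_0(1+\eta)^i$, $i\ge0$, which lie in $[-2A,2A]$. Then $|\Gamma|=\tilde O(M)$. When all indices under consideration are on the lower side, we reverse the sign of positions, so that they are non-negative.

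### 3.1 Merging and recovery

A *table* $T$ for an index set $U$ is a finite set of *entries* $(w,v)$. Its value $T(w)$ is the largest $v$ such that $(w,v)$ is a convex combination of two entries from one cell, or $-\infty$ if there is none. Thus, a table is concave inside each cell. Entries are of two kinds:

- an *explicit* entry is $(w(a),g(a))$ for a known vector $a$ on $U$;
- a *composite* entry is $(w_1+w_2,\,T_1(w_1)+T_2(w_2))$, where $T_1$ and $T_2$ are earlier tables for a partition of $U$.

The *height* of a table is one more than the largest height of the tables from which it is built, or $1$ if there are none. All heights below are $O(\Lambda)$.

To *merge* $T_1$ and $T_2$ on a grid is to compute the best composite entry at every grid point, over a prescribed set of pairs of cells. For one grid point and one pair of cells, a sum of two concave piecewise linear functions is maximized by bisection. This takes $\tilde O(1)$ time.

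Interpolated values need not be attainable. However, the errors of interpolation do not add up across the tables of one level.

**Theorem 3** *If $T$ has height $H$ and $T(w)$ is finite, then a random vector $a$ can be generated with $\mathbb Ew(a)=w$, $|w(a)-w|\le Hr$ and $\mathbb Eg(a)\ge T(w)$. It is assembled from explicit entries, in time nearly linear in $|U|$ and the number of tables used.*

*Proof* Maintain tables on disjoint index sets, each with a point on a segment between two of its entries from one cell. Initially, there is only $T$. When a point is at an end of its segment, expand this entry. This either fixes the coordinates of an explicit entry or introduces two earlier tables.

If two points are inside their segments, shift their positions by opposite amounts until one reaches an end. Choose the direction in which the total value does not decrease.

If only one table remains, move its point at random to an end of its segment, preserving the mean. This changes the total position by at most $r$. All later tables have smaller height, so there are at most $H$ such moves. □

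### 3.2 Rounding to a grid

Two kinds of tables are used. In a *capped* table, all explicit entries, including those of the earlier tables, satisfy $a_j\le(1-\delta/8)d_j$. Put

$$\theta_H=(1-\delta/8)(1+400\eta)^{-H}.$$

A vector is *admissible* for a capped table of height $H$ if $a_j\le\theta_Hd_j$ for all $j$. Since $H=O(\Lambda)$, a vector with safe indices only is admissible.

*Free* tables are built for subsets $U$ of a *block*, which is the set of indices of one side with the same value $\bar d_j=d$. Every vector on $U$ is admissible for a free table. Order $U$ by increasing $d_j$ on the upper side and by decreasing $d_j$ on the lower side. Let $E_0=0,E_1,\dots,E_{|U|}$ be the partial sums of the $d_j$ in this order. The *greedy* vector of a given position fills the coordinates $a_j$ in this order. Every free table will contain the greedy vector of each grid point as an explicit entry.

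Put $\lambda=c_0\omega\eta$ for a large absolute constant $c_0$. If $w(a)\in[w_1,w_2]$, then a *rounding* of $a$ is a random vector $a'$ with $w(a')\in\{w_1,w_2\}$ and

$$\mathbb Ew(a')=w(a),\qquad \mathbb E\|a'\|=\|a\|,\qquad \mathbb Eg(a')\ge g(a)-\lambda\|a\|.$$

**Theorem 4** *Let $w(a)\in[w_1,w_2]\subseteq[-2A,2A]$, and let $(w_1,w_2)$ contain no point of $\Gamma$.*

*(a) If $a_j\le\theta_Hd_j$ for all $j$, then there is a rounding with $a_j'\le\theta_{H-1}d_j$ for all $j$ and $a'(S)\le a(S)+r$ for all $S$.*

*In (b) and (c), let $a$ be a vector on a subset of a block, and let $[w_1,w_2]\subseteq[E_i,E_{i+1}]$ for some $i$.*

*(b) If $w_2\le\Lambda^4d$, then there is a rounding each outcome of which is greedy or satisfies $a'(S)\le a(S)+3\Lambda^4r$ for all $S$.*

*(c) If $w_1\ge d$ and $w_2-w_1\le2\eta\sqrt{w_1d}$, then a rounding exists.*

*Proof* Put $\ell=w_2-w_1\le r$, and assume $w_1<w(a)<w_2$.

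(a) By symmetry, let $w(a)>0$. Then $w_1\ge0$, and the upper coordinates have total $P\ge w(a)$. Scale them by a common random factor of mean one so that the position becomes $w_1$ or $w_2$. If $\ell\le\eta P$, then the factor differs from one by at most $\eta$, and Theorem 1 applies. Otherwise, $w_1=0$, $\ell\le r_0$ and $P<1/4$. The scaled coordinates then stay below $1/2$, where the profits are linear.

(b) If $w_2\le r_0$, scale the coordinates as above, with no loss. Otherwise, $\ell\le\eta w(a)\le\delta d$. Repeat the following step while the position is strictly between $w_1$ and $w_2$.

If some $a_j$ lies in $(0,d_j)$, move it up or down at random with mean zero, as far as the conditions $a_j\in[0,d_j]$ and $w(a)\in[w_1,w_2]$ allow.

If there is no such coordinate, let $m$ coordinates equal their bounds $d_j$. Since $E_i<w(a)<E_{i+1}$, we have $m\le i$ on the upper side and $m\ge i+1$ on the lower side. The profit is $m$ or $-m$, respectively. The greedy vector of the same position has profit at least $i$ or $-(i+1)$, respectively, so we switch to it without loss. Its next move ends the process and keeps it greedy.

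Since $\ell<d$, every move has an outcome that ends the process. If this outcome has conditional probability $\pi$, then the expected length of the move is at most $2\pi\ell$. The process ends only once, so the expected total length of the moves is at most $2\ell$. By Theorem 1, the expected loss is at most

$$2\omega\ell/d. \tag{3}$$

As $\|a\|=w(a)/d$, this is at most $2\omega\eta\|a\|$, and the mean of $\|a\|$ is preserved.

Without a switch to the greedy vector, each coordinate moves at most once, by at most $r$. Apart from the last one moved, only coordinates exceeding $d/2$ can increase. There are at most $2\Lambda^4$ of them.

(c) The bound (3) uses only $\ell\le\delta d$. Divide $[w_1,w_2]$ into $m=\lceil2\sqrt{w_1/d}\rceil$ equal parts, each of length at most $\eta d$. Use the process from (b) to reach a division point. Then use it repeatedly to pass to a neighbouring division point, until $w_1$ or $w_2$ is reached. This symmetric random walk has $O(m^2)=O(\|a\|)$ steps in expectation, and each loses at most $4\omega\eta$. □

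In particular, $O(\Lambda)$ successive roundings of types (a) and (b) with non-greedy outcomes increase any total $a(S)$ by at most $\bar r$.

A table $T$ of height $H$ *dominates* $a$ if

$$T(w(a))\ge g(a)-H\lambda\|a\|.$$

Every grid below includes the points of $\Gamma$ in its range, so adjacent grid points share a cell. Taking expectations gives the following rule.

**Merging rule.** Let $T$ be a merge of $T_1$ and $T_2$, and let $a$ have a rounding to adjacent grid points. Suppose that each outcome either is an explicit entry of $T$, or has restrictions which are dominated by $T_1$ and $T_2$ and lie in a prescribed pair of cells. Then $T$ dominates $a$.

### 3.3 Construction

**Theorem 5** *Let $U$ be a subset of one side, and let $W\le2A$. In $\tilde O(|U|M+M^{1+\gamma}W/r)$ time, one can build a capped table of height $O(\Lambda)$ which, with probability at least $1-2^{-\Lambda/2}$, dominates all admissible vectors with $a(U)\le W$. The second term of the running time can be omitted if $W\le2\bar r$. If $U$ lies in a block, then the first assertion also holds for a free table.*

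*Proof* First consider capped tables, and free tables with $W\le\Lambda^4d$. The grid consists of $W$ and $\Gamma\cap[0,W]$. For a free table, add the partial sums $E_i\le W$ of its own index set, and delete the points beyond the sum of all its $d_j$. Each grid has $\tilde O(M)$ points.

The table of a single index has an explicit entry at each allowed grid point. By Theorem 4, it dominates all admissible vectors in its range. The table of the empty set is $\{(0,0)\}$.

Call a vector *$R$-thin* if its coordinates other than a largest one sum to at most $R$. Put $G=4\Lambda\lceil\eta^{-\gamma}\rceil$.

**Algorithm THIN$(U,R)$**, for $R\ge2\bar r$. All merges follow balanced binary trees. They use the pairs of cells in which at least one cell meets $[0,3R]$.

1. If $R=2\bar r$, merge the tables of the single indices and stop.
2. Assign the indices independently and uniformly to $G$ groups.
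3. Make $\Lambda$ independent trials for each group. In a trial, assign its indices in the same way to $\Lambda^2$ subgroups. Call THIN for each subgroup with $R'=\max\{\eta^\gamma R,2\bar r\}$, and merge the results.
4. For each group, keep the best entry over all trials at every grid point. Merge the groups.

We call THIN$(U,\max\{W,2\bar r\})$. Since $W\le2r/\eta$, the recursion has depth at most $\lceil1/\gamma\rceil$, and the height is $O(\Lambda)$.

We prove by induction that THIN dominates every admissible $R$-thin vector of total at most $W$. In Step 1, all non-greedy vectors arising from successive roundings are $3R$-thin. Therefore, the merging rule applies at every merge.

Now let $R>2\bar r$, and let $H$ be the height of the result. After the rounding for the last merge, a non-greedy outcome is $2R$-thin and admissible for height $H-1$. At each grid point, choose among all such vectors a maximizer $a^*$ of $g(a)-(H-1)\lambda\|a\|$. Here $H$ may be replaced by a bound fixed in advance, so the choice does not depend on the random assignments. It suffices to treat these $\tilde O(M)$ vectors.

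Call a coordinate of $a^*$ *large* if it is the chosen largest one or exceeds $2R/G$. By the Chernoff bound, except with probability $O(2^{-\Lambda})$, a given group has at most $\Lambda$ large coordinates and its other coordinates sum to at most $2\Lambda R/G$. Each trial separates the large coordinates with probability at least $1/2$, so all trials fail with probability at most $2^{-\Lambda}$.

Follow a successful trial in every group. After the intervening roundings, the vector reaching a subgroup is $(2\Lambda R/G+\bar r)$-thin, hence $R'$-thin. It is dominated by induction. All intermediate non-greedy vectors are $3R$-thin, so the merging rule completes the step. A union bound over all calls, groups and grid points gives the stated probability.

There are at most $(G\Lambda^3)^i$ calls at depth $i$. If they are not terminal, each has $R=\eta^{\gamma i}W$, so these values of $R$ sum to $\tilde O(W)$. Such a call makes $\tilde O(G)$ merges, each in $\tilde O(MR/r)$ time. This gives $\tilde O(M^{1+\gamma}W/r)$. Every index occurs in $\tilde O(1)$ calls, so the remaining work is $\tilde O(|U|M)$.

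It remains to build free tables with $W>\Lambda^4d$. In every call, we first reduce $W$ to at most $E_{|U|}\le2d|U|$. Assign the indices independently to two halves, and recurse with the range $W/2+\Lambda\sqrt{Wd}$. Extend the grid by the points $d(1+i\eta/2)^2\le W$, $i\ge0$. At a grid point $w$, use only the cells within distance $\Lambda\sqrt{Wd}$ of $w/2$.

Theorem 4(b,c) provides a rounding for every vector. At each grid point $w$, fix a vector of largest profit. Its coordinates are at most $2d$, so their squares sum to at most $2dW$. By Hoeffding's inequality, both halves have positions within $\Lambda\sqrt{Wd}$ of $w/2$, except with probability $2e^{-\Lambda^2}$. Domination follows by induction.

Put $m=W/d\le2|U|$. The grid has $\tilde O(M\sqrt m+m)$ points, and each uses $\tilde O(1+d\sqrt m/r)$ pairs of cells. Since $W/r=\tilde O(M)$, the merge takes $\tilde O(|U|M+MW/r)$ time. Each new range is at most $(1/2+1/\Lambda)W$. Hence, there are $O(\Lambda)$ levels, and the ranges on each level sum to $O(W)$. Summation proves the time bound. □

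## 4 Approximation algorithms

### 4.1 Problem K1

The next two algorithms correspond to the two cases of Theorem 2. Each receives $k$, $A$ and a side. It stops without a result if its maximization has no finite value.

**Algorithm RESERVE-2.**

1. Assign every index of the given side independently to $X$, to $Y$ or to neither, with equal probabilities.
2. Build capped tables $T_X$ and $T_Y$ with range $2A$. Delete their entries with $|w|<A/400$.
3. Build a free table with range $2A$ for the indices of each block outside $X\cup Y$. Merge these $O(\Lambda)$ tables into $T_Y$ one after another, on the grid $\Gamma$ and with all pairs of cells. Denote the result by $T$.
4. Maximize $T_X(w_1)+T(w_2)$, subject to $w_1+w_2=B-D_k$.
5. Trace $w_2$ back through the merges of Step 3, each time choosing one of the two interpolated entries at random so as to preserve the mean. Apply Theorem 3 independently to $T_X$, $T_Y$ and the free tables.
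6. Let $e_1$ be the error of position on $X$, and $e_2$ that on the other indices. Cancel $e_2$ by scaling the coordinates in $X$, and cancel $e_1$ by scaling those in $Y$.

**Algorithm RESERVE-1.**

1. Place the indices of the given side at distinct random leaves of a smallest possible complete binary tree. For each node at depth $i\ge1$, build a capped table with range $\min\{2A,\,4\Lambda A2^{-i}+\bar r\}$.
2. Give the root an *outer table*, which is a capped table of the other side with range $2A$. For any other node, obtain its outer table by merging the outer table of its parent with the table of its sibling. Use the grid $\Gamma$ and all pairs of cells.
3. For each leaf $u$ with $d_u\ge A/8$ and each entry $(w,v)$ of its outer table, determine $x_u$ from the budget equation. Among the choices with $\min\{x_u,d_u-x_u\}\ge\delta A/64$, maximize $v+g_u(a_u)$.
4. Apply Theorem 3 at the chosen entry, and cancel the error of position by changing $x_u$.

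**Theorem 6** *For any instance of K1 and any integer $M\ge1$, a randomized algorithm finds a feasible integer solution in $\tilde O(nM+M^{2+\gamma})$ time. With probability at least $2/3$, its profit is at least $F^*-\omega(M)(s+1)/M$.*

*Proof* For every threshold $k$ between $s-2$ and $s+3$, examine the feasible vectors with at most one non-zero deviation. Also run both algorithms for both sides and all $O(\Lambda)$ values of $A$. Repeat everything a constant number of times, and round the best vector to integers.

*Running time.* By Theorem 5, RESERVE-2 takes $\tilde O(nM+M^{2+\gamma})$ time, since each merge in its Step 3 takes $\tilde O(M^2)$ time. In RESERVE-1, the ranges exceeding $2\bar r$ sum to $\tilde O(A)$, so Step 1 has the same bound. A merge in Step 2 takes $\tilde O(M(1+W/r))$ time, where $W$ is the range of the sibling. The total is $\tilde O(nM+M^2)$. Step 3 takes $\tilde O(nM)$ time.

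*Recovery.* We show that each algorithm returns a feasible vector, and that the expected value of $g$ is at least the computed maximum minus $O(\omega\delta(s+1))$.

In RESERVE-2, both errors are $O(\Lambda^2r)$, and the recovered totals on $X$ and $Y$ are at least $A/800$. The scaling factors therefore differ from one by at most $\delta/8$. Since the tables are capped, the result is feasible. The error $e_2$ has mean zero and is independent of the vector recovered on $X$. The same holds for $e_1$ and $Y$. Theorem 1, applied conditionally on the vector being scaled, and (2) bound the loss.

In RESERVE-1, the error has mean zero and size $O(\Lambda r)\le\delta A/64\le\delta d_u/8$. The result is feasible, and Theorem 1 bounds the loss by $\omega\delta$.

*Value of the maximum.* Take $a$ and $k$ from Theorem 2. We show that, with probability bounded away from zero, one of the computed maxima is at least $g(a)-O(\omega\delta(s+1))$. By a union bound, we may assume that all tables from Theorem 5 are correct.

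In case (i), choose $A$ with $A/2<\sum_ja_j\le A$. No coordinate in $S$ exceeds $a(S)/2$, so $S$ splits into two sets, each of total at least $a(S)/4$. By Markov's inequality, $X$ receives at least a sixth of the first total with probability at least $1/5$. The same holds, independently, for $Y$ and the second total. The deleted index avoids $X\cup Y$ with probability $1/3$. Thus, with probability at least $1/75$, both sets are safe and have totals at least $A/192$.

For each merge in Step 3 of RESERVE-2, round by scaling the coordinates in $Y$. Their total changes by at most $r$ each time, so it stays between $A/400+r$ and $2A$. The factors differ from one by at most $400\eta$, and Theorem 1 shows that these are roundings. The deleted entries do not affect the positions reached. By the merging rule, $T_X$ and $T$ dominate the two restrictions of $a$. The maximum is thus at least $g(a)-O(\Lambda)\lambda\|a\|$, which suffices by (2).

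In case (ii), the vector is examined directly if $A'=0$. Otherwise, choose the side of $u$ and $A$ with $A/2<A'\le A$. The sibling at depth $i$ of the path to $u$ has expected total deviation at most $2A2^{-i}$. The tree has depth at most $\Lambda$. By Markov's inequality, with probability at least $1/2$, each such total is at most $4\Lambda A2^{-i}$.

By Theorem 4(a) and the merging rule, the outer table of $u$ then dominates $a$ without its coordinate $u$. Its value at that position interpolates two entries within distance $r$. Both are allowed in Step 3, because $d_u\ge A/8$ and $\min\{x_u,d_u-x_u\}\ge\delta A/32$. By Theorem 1, the better of the two causes an additional loss of at most $\omega r/d_u=O(\omega\delta)$.

*Conclusion.* With constant probability, some run has expected profit at least $F^*-c_1\omega\delta(s+1)$, where the constant $c_1$ does not depend on $c$. No profit exceeds $F^*$. By Markov's inequality, the loss is at most $2c_1\omega\delta(s+1)$ with probability at least $1/2$. Choose $c\le1/(2c_1)$. The repetitions raise the probability of success to $2/3$. □

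**Theorem 7** *Let all profit functions be $K$-weakly convex for a given $K$, and let $B\ge d_{\min}$. A solution of K1 with profit at least $(1-\varepsilon)F^*$ can be found with probability at least $2/3$ in $\tilde O(nM+M^{2+\gamma})$ time, where*

$$M=1+\Big\lceil\sqrt{8K/\varepsilon}+8K/(\varepsilon d_{\min})\Big\rceil.$$

*If $d_{\min}\ge\sqrt{K/\varepsilon}$, then this time is $\tilde O\big(n+n\sqrt{K/\varepsilon}+(K/\varepsilon)^{1+\gamma}\big)$.*

*Proof* Weak convexity gives $\Delta_j(a)-\Delta_j(b)\le2K(b-a)/d_j^2$ for $a\le b$. Hence, $\omega(M)\le2K(1/M+1/d_{\min})$. Since $1\le s\le F^*$, the relative error in Theorem 6 is at most $4K/M^2+4K/(Md_{\min})\le\varepsilon$. □

### 4.2 Problem K2

**Theorem 8** *For any instance of K2 and any integer $M\ge1$, a randomized algorithm finds in $\tilde O(nM+M^{2+\gamma})$ time an integer vector with $0\le x_j\le d_j$ such that, with probability at least $2/3$,*

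$$\sum_jx_j\le G^*\qquad\text{and}\qquad\sum_jf_j(x_j)\ge C-\omega(M)\lceil C\rceil/M.$$

*Proof* Bisect over the integer budgets between $0$ and $D_{\lceil C\rceil}$. Accept a budget if a solution with the stated profit is found for it. The budget $0$ is checked directly, and $D_{\lceil C\rceil}$ is accepted by filling the first $\lceil C\rceil$ variables.

Every budget between them has $s+1\le\lceil C\rceil$. Test it by $O(\Lambda)$ runs of the algorithm of Theorem 6. With probability at least $2/3$, every tested budget of at least $G^*$ is accepted. The search then ends at an accepted budget not exceeding $G^*$. □

For convex functions, this vector is feasible and optimal for K2.

### 4.3 Lower bound

A *query* asks for a value $f_j(x)$ or for a pseudo-inverse $\min\{x\mid f_j(x)\ge y\}$.

**Theorem 9** *Let $n\ge2$ and $144\varepsilon\le K\le1/(36\varepsilon)$. Any algorithm which attains relative error $\varepsilon$ for K1 with $K$-weakly convex functions, with probability at least $2/3$, makes $\Omega(n\sqrt{K/\varepsilon})$ queries in the worst case. This holds even if $B\ge d_{\min}\ge\sqrt{K/\varepsilon}$.*

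*Proof* Put $L=\lfloor\sqrt{K/\varepsilon}/3\rfloor$. Then $L\ge4$, $L\ge K$ and $\varepsilon\le1/72$. Let $d$ be a large multiple of $2L$, and set $B=d_j=d$ and $f_j(x)=x/d$.

Choose an index $j$ and an integer $i$, $0\le i<L$, uniformly at random. For $i/L\le x/d\le(i+1)/L$, increase $f_j(x)$ by

$$K\Big(\frac xd-\frac iL\Big)\Big(\frac{i+1}L-\frac xd\Big).$$

The new function is $K$-weakly convex, and it is non-decreasing because $K\le L$. The optimal value is $1+K/(4L^2)\ge1+9\varepsilon/4>1/(1-\varepsilon)$. A solution with $x_j$ outside the interior of the modified interval has profit at most $1$, which is insufficient.

Fix the random choices of an algorithm making at most $Q$ queries, and run it on the unmodified instance. Each answer changes for at most one of the $nL$ pairs $(j,i)$. The output lies inside the modified interval for at most $n$ pairs. The probability of success is therefore at most $(Q+n)/(nL)$, and $Q\ge5nL/12$. □

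The choice $K=1/(36\varepsilon)$ gives the bound $\Omega(n/\varepsilon)$ for arbitrary non-decreasing functions and $\varepsilon\le1/72$.

## 5 Conclusions and suggestions for future research

This paper establishes:

- a randomized $\tilde O(nM+M^{2+\gamma})$ time algorithm for K1 with error at most $\omega(M)(s+1)/M$, which is zero for convex functions;
- an algorithm with the same running time for K2, which uses at most the optimal amount of resource and misses the required profit by at most $\omega(M)\lceil C\rceil/M$;
- the running time $\tilde O\big(n+n\sqrt{K/\varepsilon}+(K/\varepsilon)^{1+\gamma}\big)$ for relative error $\varepsilon$ in K1 with $K$-weakly convex functions, provided that $B\ge d_{\min}\ge\sqrt{K/\varepsilon}$;
- optimality of the latter time up to logarithmic factors, provided that $n\ge(K/\varepsilon)^{1/2+\gamma}$ and $144\varepsilon\le K\le1/(36\varepsilon)$.

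For exactly convex functions, the deterministic $O(n)$ algorithms of Gurevsky et al. (2023) remain faster by logarithmic factors. For step functions, $\omega(M)$ can be large, and no new worst-case bound is claimed. It remains open whether the randomization and the condition on $d_{\min}$ can be removed, and whether the term $(K/\varepsilon)^{1+\gamma}$ can be reduced.
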